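# Pointwise limit laws for the least squares estimator of a multiple isotonic regression function on product grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\hat f_n$ be the isotonic least squares estimator on an $n_1\times\dots\times n_d$ grid with $n$ points, and let $u$ be an interior point at which $f$ has positive partial derivatives. We prove two limit laws for $\hat f_n(u)-f(u)$.

The first holds for $d\ge2$ and errors of finite variance, when $n_k/n_1^{1/3}$ has a positive finite limit for each $k\ge2$. If the grid is equispaced through $u$, or has independent uniform levels, the error multiplied by $n^{1/(d+2)}$ converges to a nondegenerate extension of Chernoff's law.

The second holds for $d\ge7$, normal errors, a quadratic Taylor remainder and almost every gradient. The levels are independent and uniform, $n_2=\dots=n_d=m$, and $n_1=m^{\beta+o(1)}$ with $5/3<\beta<3$. The error is then asymptotically normal with positive variance at the rate $n_1^{1/8}m^{5/8}$, which is polynomially slower than $n^{1/(d+2)}$. The normal limit also holds for $n_1=m$, at the rate $n^{3/(4d)}$, but there we do not prove that its variance is positive.

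**Keywords:** Chernoff's distribution, Homogenization, Lattice design, Rate of convergence, Surface tension

## 1 Introduction

Monotonicity is often all that is known about a regression function, and least squares turns this knowledge into an estimator without tuning parameters. With one covariate, the estimator converges at the rate $n^{1/3}$ to a multiple of Chernoff's law (Brunk (1970)). With several covariates, risk bounds are available (Chatterjee et al. (2018), Han et al. (2019)), as are limit laws on a design that does not grow with $n$ (Anevski and Pastukhov (2018)). The closest work concerns other estimators. Han and Zhang (2020) obtained limit laws for the block max-min estimator and showed that they depend on the proportions of the lattice. Ren (2026) found a critical resolution for additive monotone models.

For least squares itself, Bagchi and Dhar (2018, Theorem 2.7 and Remark 2.8) state a limit law for $n^{1/(d+2)}(\hat f_n(u)-f(u))$ on product grids with fixed or uniformly distributed levels. Their argument identifies the estimator with the mixed derivative of a generalized convex minorant, and this identification fails on a $2\times2$ grid (Remark 2.4). We know of no published valid limit law for this estimator at a smooth, strictly increasing point when $d\ge2$.

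We supply two. When $n_2,\dots,n_d$ are asymptotically proportional to $n_1^{1/3}$, the normalization of Bagchi and Dhar is correct, and we identify the limit under finite variance and differentiability at $u$ (Theorem 2.6). On finer grids we assume normal errors, a quadratic Taylor remainder and a gradient outside a null set. For $d\ge3$, the estimator then responds to sufficiently large irregularities of the grid like a linear smoother applied to the ranks of the covariates (Theorem 2.9). For $d\ge7$ and the grid sizes in the abstract, this yields a normal limit on random grids (Theorem 2.10).

Several tools are borrowed. The comparison of extremal stationary states follows the spirit of Aizenman and Wehr (1990). The use of concentration for a convex projection is as in Chatterjee (2014). Plane-like minimizers and their dual fields appear in Caffarelli and de la Llave (2001) and Chambolle et al. (2014), and the blow-up argument is that of Fonseca and Müller (1992). The main new step is a gluing construction that is accurate to second order in the slope.

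Section 2.1 describes the geometry of the estimator, and Sections 2.2 and 2.3 treat coarse and fine grids. Section 3 draws consequences for confidence intervals, and Section 4 lists what remains open. The auxiliary results are proved in the Appendix.

## 2 The Isotonic Regression Estimator and Its Limit Laws

We observe
$$Z_i=f(x_{1,i_1},\dots,x_{d,i_d})+\epsilon_i,\qquad 1\le i_k\le n_k,$$
where $f:[0,1]^d\to\mathbb R$ is non-decreasing in each coordinate (*monotone*). The errors are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$, and are independent of the design. Put $n=\prod_kn_k$ and $N=n_1$, and let every $n_k\to\infty$. The grid is *equispaced* if $x_{k,i}=i/n_k$. It is *random* if the levels of the $d$ coordinates are the order statistics of independent uniform samples.

Fix $u\in(0,1)^d$ at which $f$ is differentiable, with $a=\nabla f(u)\in(0,\infty)^d$. We write $\hat f_n(u)$ for the fitted value at the largest design point below $u$, and $i^*$ for the index of that point. Throughout, $|x|$ is the maximum norm and $\mathbf 1=(1,\dots,1)$.

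The estimator depends on the design only through ranks. We therefore place observation $i$ at the point $((i_k-i_k^*)/n_k)_k$ of $\mathbb L=\prod_kn_k^{-1}\mathbb Z$. These points form a box $W_n$, on which $F_n$ and $g_n$ denote $f-f(u)$ and $\hat f_n-f(u)$. The irregularity of the grid is measured by
$$\zeta_k(j/n_k)=x_{k,i_k^*+j}-u_k-j/n_k .$$
By the exponential representation of uniform spacings, a random grid can be realized as
$$x_{k,i_k^*+j}-u_k=\{1+O_P(n_k^{-1/2})\}\,\Gamma_{k,j}/n_k, \tag{2.1}$$
uniformly in $j$. Here $\dots<\Gamma_{k,0}\le0<\Gamma_{k,1}<\dots$ are independent unit Poisson processes, one for each $k$.

### 2.1 Geometric Characterization of the Estimator

We need a framework that includes the limit model. Let $\mathbb X$ be a product of $d$ factors, each a lattice in $\mathbb R$ or $\{0\}$, except that the first may be $\mathbb R$. Let $\mu$ be a Haar measure on $\mathbb X$. A *line* is parallel to the first axis, and a *window* is a bounded intersection of an upper and a lower set. The data are
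$$Y(C)=\int_CF\,d\mu+\xi(C),$$
with $F$ monotone. On $\mathbb L$ we take $\xi(C)=\int_C\epsilon\,d\mu$. If the first factor is $\mathbb R$, then $\xi$ is given by the increments of a continuous function on each line.

The *fit* $G_W$ on a window $W$ is the monotone function whose level sets $\{G_W\ge t\}$ maximize $Y(U)-t\mu(U)$ over the upper sets $U$ of $W$. On a lattice this is the least squares estimator (Robertson et al. (1988), Chapter 1). On real lines, maximizers exist because $U$ is specified by finitely many thresholds. They are nested in $t$ because the objective is additive and upper sets are closed under union and intersection. There we ignore null sets and take fits to be right-continuous along lines.

**Lemma 2.1.** *Let $U=\{G_W\ge t\}$ and let $\mathcal D$ be a lower set.*

*(a) $Y(U\cap\mathcal D)\ge\int_{U\cap\mathcal D}G_W\,d\mu$.*

*(b) If a window $W'$ satisfies $U\cap\mathcal D\subset W'\subset W\cap\mathcal D$, then $G_{W'}\ge t$ on $U\cap\mathcal D$.*

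*The mirror statements, with the order and the signs reversed, also hold.*

On a lattice, let $D_kg(x)$ be the increment of $g$ from $x$ to its successor in direction $k$. For a vector field $J$, let $\operatorname{div}J(x)$ be the sum over $k$ of $J_k$ at $x$ minus $J_k$ at the predecessor of $x$ in direction $k$. The Kuhn–Tucker conditions for the fit $g$ of pointwise data $Y$ are
$$Y-g=\operatorname{div}J,\qquad J_k\ge0,\quad D_kg\ge0,\quad J_kD_kg=0. \tag{2.2}$$

**Lemma 2.2.** *Let $(g,J)$ and $(g',J')$ satisfy (2.2) on a finite set $Q$ and its incident edges, with data $Y\le Y'$ on $Q$. If $g\le g'$ at the outside neighbours of $Q$, then $g\le g'$ on $Q$.*

*Proof.* Let $C=\{x\in Q:g>g'\}$. On an edge directed out of $C$ we have $Dg'>Dg\ge0$, so $J'=0$. On an edge directed into $C$ we similarly have $J=0$. Hence $\sum_C(Y-g)\ge0\ge\sum_C(Y'-g')$. Since $Y-g<Y'-g'$ on $C$, the set $C$ is empty. ∎

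Put $Q_R=\{x\in\mathbb X:|x|\le R\}$, $a_*=\min_ka_k$ and $\kappa=6|a|_1/a_*$. Define the simplex
$$\Delta_R=\{x\in\mathbb X:x\le2R\mathbf 1,\ a\cdot x\ge-2|a|_1R\},$$
so that $Q_{2R}\subset\Delta_R\subset Q_{\kappa R}$. Let $\mathcal N(W)$ be the supremum of $|\xi(C)|$ over windows $C\subset W$, and set
$$\omega(R)=R^{-1}\Big\{\sup_{Q_R}|F-a\cdot x|+\mathcal N(Q_R)/\mu(Q_R)\Big\}.$$

**Proposition 2.3.** *For $0<\eta\le a_*/6$ there is $\delta=\delta(\eta,a)>0$ with the following property. Suppose that $Q_\rho\subset W$, that the lattice factors have mesh at most $\rho/4$, that $\mathcal N(W)\le\delta\rho\mu(Q_\rho)$, and that $\omega(R)\le\delta$ for $R_0\le R\le\rho$. Then:*

*(i) $|G_W-a\cdot x|\le\eta R$ on $Q_R$, for $R_0\le R\le\rho/2$.*

*(ii) For $R_0\le R\le\rho/(4\kappa)$, we have $\{G_W>-|a|_1R\}\cap\{x\le2R\mathbf 1\}\subset\Delta_R$, and $G_{-\Delta_R}\le G_W\le G_{\Delta_R}$ on $Q_{R/2}$.*

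A window meets each line in an interval. Doob's inequality on each line therefore gives, on $\mathbb L$ and for $R\ge1/N$,
$$\mathbb E\mathcal N(Q_R)\le C(NR)^{-1/2}\mu(Q_R),\qquad \mathbb E\mathcal N(W_n)\le CN^{-1/2}\mu(W_n). \tag{2.3}$$

**Remark 2.4.** Take $Z_{11}=Z_{22}=1$ and $Z_{12}=Z_{21}=-1$. The cumulative sum diagram is nonnegative and vanishes on the axes, so the same is true of the greatest minorant used by Bagchi and Dhar. Its mixed slope cannot be a negative constant on the first cell. The least squares fit there is $-1/3$.

### 2.2 Asymptotic Properties on Coarse Grids

Given $c_2,\dots,c_d\ge0$, let $\mathbb X=\mathbb R\times\prod_{k\ge2}c_k^{-1}\mathbb Z$, where a factor with $c_k=0$ means $\{0\}$. Let $\mu$ be Lebesgue measure on each line. Let $\xi$ be given by independent two-sided Brownian motions of variance $\sigma^2$, one for each line. In the equispaced case put $F(x)=a\cdot x$. In the random case, where we require all $c_k>0$, put
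$$F(x)=a_1x_1+\sum_{k\ge2}a_k\Gamma_{k,c_kx_k}/c_k .$$

**Proposition 2.5.** *For each $x$, the fits $G_{Q_R}(x)$, $G_{\Delta_R}(x)$ and $G_{-\Delta_R}(x)$ converge almost surely, as $R\to\infty$, to a common finite limit $\mathbb G(x)$. The map $s\mapsto\mathbb G(se_1)$ is continuous in probability. The variable $\mathbb G(0)$ is not almost surely constant, and it has mean zero in the equispaced case.*

**Theorem 2.6.** *Let $d\ge2$ and $n_k/N^{1/3}\to c_k<\infty$ for $k\ge2$. Suppose that either the grid is equispaced and $u_k$ is one of its levels for each $k\ge2$, or the grid is random and all $c_k>0$. Then*
$$N^{1/3}\big(\hat f_n(u)-f(u)\big)\xrightarrow{d}\mathbb G(0).$$
*In particular, if all $c_k>0$, then $n^{1/(d+2)}(\hat f_n(u)-f(u))\xrightarrow{d}(c_2\cdots c_d)^{1/(d+2)}\,\mathbb G(0)$.*

*Proof.* Apply Proposition 2.3 to $W_n$, with $\eta=a_*/6$, a small fixed $\rho$ and $R_0=RN^{-1/3}$. Differentiability, (2.1) and the law of large numbers control $F_n-a\cdot x$. Summing (2.3) over dyadic radii controls the noise. So the hypotheses hold with a probability whose lower limit in $n$ tends to one as $R\to\infty$.

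Multiply both space and values by $N^{1/3}$, give each point mass $N^{-2/3}$, and denote the rescaled fits by $G^n$. On the event just described,
$$G^n_{-\Delta_R}(0)\le N^{1/3}g_n(0)\le G^n_{\Delta_R}(0).$$

For fixed $R$, boundedly many lines meet $\pm\Delta_R$. By Donsker's theorem, (2.1) and Skorokhod's representation, we may assume that the cumulative data on these lines converge uniformly to those of the limit model. The limiting maximizer is unique for all but countably many $t$, by nestedness. For such $t$ the level sets converge, since we maximize uniformly convergent functions of finitely many thresholds. Hence the fits converge in measure. By monotonicity, for $0<s<R$,
$$G_{-\Delta_R}(-se_1)\le\liminf_n G^n_{-\Delta_R}(0),\qquad \limsup_n G^n_{\Delta_R}(0)\le G_{\Delta_R}(se_1).$$
Let $R\to\infty$ and then $s\to0$, and use Proposition 2.5. ∎

When all $c_k=0$, the variable $\mathbb G(0)$ is the slope at zero of the greatest convex minorant of $\sigma B(s)+a_1s^2/2$, where $B$ is standard Brownian motion. This is a multiple of Chernoff's variable.

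### 2.3 Asymptotic Properties on Fine Grids

Now let $d\ge3$ and let the errors be normal. Extend them to an i.i.d. family on $\mathbb Z^d$. A *field* $w(x;\epsilon)$ is *stationary* if $w(x+z;\epsilon)=w(x;\epsilon(\cdot+z))$ for all $z$. For $b\in(0,\infty)^d$ define the *surface tension*
$$S(b)=\sup\big\{\mathbb E[\epsilon(0)w(0)]:\ w\text{ stationary},\ \mathbb Ew(0)^2<\infty,\ D_kw\ge-b_k\text{ for all }k\big\}.$$

**Proposition 2.7.** *The function $S$ is finite, positive, concave and homogeneous of degree one. The same holds for*
$$S_\infty(p)=\lim_{K\to\infty}\sqrt K\,S(p_1/K,p_2,\dots,p_d).$$
*Moreover $S_\infty(p)=\sqrt{p_1}\,S_\infty(1,p_2,\dots,p_d)$, and the error in the limit is $O(\sqrt{\log K/K})$, locally uniformly in $p$.*

**Condition (F).** We have $d\ge3$, normal errors, $n_2=\dots=n_d=m$, and $f(x)=f(u)+a\cdot(x-u)+O(|x-u|^2)$. One of the following two cases holds.

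- *Balanced:* $N=m$. Put $\tau=S$ and $r_n=n^{-1/(d+2)}$.
- *Unbalanced:* $\log N/\log m\to\beta\in(1,3)$. Put $\tau=S_\infty$ and $r_n=\max\{n^{-1/(d+2)},N^{-1/2}\}$.

Finally, $\tau$ has a second-order expansion at $a$:
$$\tau(a+q)=\tau(a)+\nabla\tau(a)\cdot q-\tfrac12q^\top Aq+o(|q|^2).$$

By Alexandrov's theorem on concave functions, the last requirement holds for Lebesgue-almost every $a$, with $A$ positive semidefinite. Put
$$L=(Nm)^{-1/4},\qquad \mathcal A\psi=\sum_{k,l}A_{kl}\partial_k\partial_l\psi .$$
For large $n$ we have $L^2\le1/m\le r_n$. The next result is an approximate maximum principle for the estimator.

**Proposition 2.8.** *Assume (F). Let the sequences $M,\Lambda$ satisfy $M\ge n^\alpha r_n$ for some $\alpha>0$, $M/\Lambda\to0$, and $L/\Lambda\to\gamma<\infty$. Fix $\psi\in C^\infty(\mathbb R^d)$, $R\ge1$ and $\eta>0$. For $x_0$ with $x_0+Q_{(R+1)\Lambda}\subset W_n$, write $[g](y)=\{g(x)-a\cdot x\}/M$ at $x=x_0+\Lambda y$.*

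*For large $n$, uniformly in $x_0$ and in the fixed design, the following holds with probability at least $1-n^{-2}$. If*
$$[F_n]\le\psi-\gamma^2\mathcal A\psi\ \text{ for }|y|\le R,\qquad [g_n]\le\psi\ \text{ for }R<|y|\le R+1,$$
*then $[g_n](0)\le\psi(0)+\eta$. The same is true with the inequalities reversed and $-\eta$ in place of $\eta$.*

**Theorem 2.9.** *Assume (F), and let $n^\alpha r_n\le H=o(L)$ for some $\alpha>0$. Consider fixed grids with $|\zeta_k(t)|\le C_0H(1+|t|/L)$, for which $\zeta_k(Ly)/H$ converges locally uniformly to a continuous function $\phi_k(y)$. Then*
$$\frac{\hat f_n(u)-f(u)}H\xrightarrow{P}\sum_{k=1}^da_k\int_{\mathbb R}\phi_k\big(\sqrt{A_{kk}}\,s\big)\,\tfrac12e^{-|s|}\,ds. \tag{2.4}$$

*Proof.* The assumptions give
$$|F_n(x)-a\cdot x|\le C\{H(1+|x|/L)+|x|^2\}. \tag{2.5}$$
They also give $\{F_n(Ly)-a\cdot Ly\}/H\to\sum_ka_k\phi_k(y_k)$ locally uniformly.

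*Step 1: halving the error.* Fix $\gamma_0\in(0,1]$ with $16\gamma_0^2\operatorname{tr}A\le1$. We claim that there is $\theta_0>0$ with the following property for all large $n$. If $M\ge H$, $\Lambda=L/\gamma_0+M/\theta_0$ and $x_0+Q_{2\Lambda}\subset W_n$, then with probability at least $1-2n^{-2}$,
$$|[F_n]|\le\tfrac18\ \text{ and }\ |[g_n]|\le1\ \text{ for }|y|\le2\quad\Longrightarrow\quad|[g_n](0)|\le\tfrac12. \tag{2.6}$$
Otherwise there are counterexamples with $n\to\infty$, $M/\Lambda\to0$ and $L/\Lambda\to\gamma\le\gamma_0$. They contradict Proposition 2.8 with $\psi=\pm(\frac14+\sum_ky_k^2)$, $R=1$ and $\eta=\frac14$.

*Step 2: iteration.* Put $M_j=2^jC_1H$ and $\Lambda_j=L/\gamma_0+M_j/\theta_0$. Let $R_0=L$ and $R_j=R_{j-1}+2\Lambda_j$, so that
$$2jL/\gamma_0\le R_j\le(1+2j/\gamma_0)L+4M_j/\theta_0 .$$
Choose $C_1$ large and $c_1$ small. By (2.5), $L^2\le H$ and $H=o(L)$, we have $|F_n-a\cdot x|\le M_j/8$ on $Q_{R_j}$ whenever $M_j\le c_1$ and $n$ is large.

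Let $j_*=O(\log n)$ be the last index with $M_j\le c_1$. Then $M_{j_*}\ge c_1/2$ and $R_{j_*}\le5c_1/\theta_0$. Apply Proposition 2.3(i) at the single radius $\rho/2=5c_1/\theta_0$, with $\eta\le\theta_0/10$. By (2.3) and (2.5), its hypotheses hold with probability tending to one if $c_1$ is small enough. Hence the bound
$$|g_n-a\cdot x|\le M_j\quad\text{on }Q_{R_j}$$
holds for $j=j_*$. By (2.6) it passes from $j$ to $j-1$. A union bound over at most $n$ centres and $O(\log n)$ scales gives it for all $j\le j_*$, with probability tending to one.

From now on take $M=H$, $\Lambda=L$ and $x_0=0$. On each fixed bounded set, with probability tending to one,
$$|[g_n](y)|\le2C_1e^{\gamma_0|y|/2}. \tag{2.7}$$

*Step 3: barriers.* Fix $\eta\in(0,1)$ and a large $R$. Choose smooth compactly supported $\chi_k$ with $|\chi_k-\phi_k|\le\eta$ on $[-R,R]$ and $|\chi_k(t)|\le(C_0+1)(1+|t|)$. Put
$$\psi(y)=\sum_ka_k\int\chi_k\big(y_k+\sqrt{A_{kk}}\,s\big)\tfrac12e^{-|s|}ds+2|a|_1\eta+\eta\sum_k\cosh(\gamma_0y_k).$$
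Since $\gamma_0^2A_{kk}\le1$, for $|y|\le R$ and large $n$ we have
$$\psi-\mathcal A\psi\ge\sum_ka_k\chi_k(y_k)+2|a|_1\eta\ge[F_n].$$
For $R$ large, $\psi$ exceeds the bound (2.7) on $R<|y|\le R+1$. Proposition 2.8 then gives $[g_n](0)\le\psi(0)+\eta$ with probability tending to one. For $R$ large, $\psi(0)$ is within $C\eta$ of the right side of (2.4). The lower bound is symmetric. ∎

We can now state the second limit law.

**Theorem 2.10.** *Assume (F) with $d\ge7$ and a random grid. In the unbalanced case assume also $\beta>5/3$. Then*
$$N^{1/8}m^{5/8}\big(\hat f_n(u)-f(u)\big)\xrightarrow{d}\mathrm N(0,V),\qquad V=\frac14\sum_{k:\,n_k=m}a_k^2\sqrt{A_{kk}} .$$
*The normalization is polynomially smaller than $n^{1/(d+2)}$. In the unbalanced case,*
$$V\ge\tfrac18\sqrt{\tau(a)}\,\min_{k\ge2}a_k>0 .$$
*In the balanced case the normalization is $n^{3/(4d)}$, and $V>0$ if and only if $A\ne0$.*

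*Proof.* Take $H=\sqrt{L/m}=N^{-1/8}m^{-5/8}$, and set $\beta=1$ in the balanced case. We have $H=o(L)$ because $\beta<3$. The ratio $H/n^{-1/(d+2)}$ grows polynomially because $(d-6)(3-\beta)>0$. In the unbalanced case, $H/N^{-1/2}$ grows polynomially because $\beta>5/3$. So $H$ is allowed in Theorem 2.9.

Let $\phi_{n,k}(y)=\zeta_k(Ly)/H$, interpolated linearly and extended by constants. In (2.1), the factor $O_P(n_k^{-1/2})$ contributes $o_P(1+|y|)$ to $\phi_{n,k}$. Also $\sqrt{n_kL}/n_k=H\sqrt{m/n_k}$. By Donsker's theorem, the $\phi_{n,k}$ converge jointly to independent two-sided standard Brownian motions when $n_k=m$, and to zero otherwise. Kolmogorov's inequality on dyadic blocks shows that $\sup_y|\phi_{n,k}(y)|/(1+|y|)$ is tight.

Thus, with probability arbitrarily close to one, these suprema are bounded and the $\phi_{n,k}$ lie in a fixed compact subset of $C(\mathbb R)$. Every sequence of such designs has a subsequence to which Theorem 2.9 applies. Therefore $g_n(0)/H$ differs by $o_P(1)$ from the right side of (2.4) evaluated at $\phi_{n,k}$. For a two-sided Brownian motion $B$ and $\lambda\ge0$,
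$$\operatorname{Var}\int B(\lambda s)\tfrac12e^{-|s|}ds=2\lambda\int_0^\infty\tfrac14e^{-2s}ds=\lambda/4 .$$
This gives the stated limit.

Homogeneity of $\tau$ gives $a^\top Aa=0$, so $A^{1/2}a=0$. In the unbalanced case, Proposition 2.7 gives $A_{11}=\tau(a)/(4a_1^2)$. By the triangle inequality for the columns of $A^{1/2}$,
$$\sum_{k\ge2}a_k\sqrt{A_{kk}}\ge a_1\sqrt{A_{11}}=\tfrac12\sqrt{\tau(a)} .$$
The lower bound on $V$ follows. The last assertion holds because $A$ is positive semidefinite. ∎

**Remark 2.11.** On an equispaced grid of the same size, Theorem 2.9 applies with $\phi_k=0$, and the limit at this normalization is zero. On the random grid, the average of the responses over a cube of side $n^{-1/(d+2)}$ around $u$ has error $O_P(n^{-1/(d+2)})$. So in the unbalanced case of Theorem 2.10, least squares is polynomially suboptimal, even for linear $f$. This also shows that Remark 2.8 of Bagchi and Dhar (2018) is false as stated.

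## 3 Applications: Confidence Intervals

In the unbalanced case of Theorem 2.10, every interval $\hat f_n(u)\pm Cn^{-1/(d+2)}$ has coverage tending to zero. The interval $\hat f_n(u)\pm z\sqrt V\,N^{-1/8}m^{-5/8}$, with $z$ a standard normal quantile, has the nominal asymptotic coverage. The proof shows that the leading error is a function of the design alone, so this coverage is unconditional. The constant $V$ depends on $a$ and $\sigma$, and we do not address its estimation.

## 4 Concluding Remarks

The limit law depends on the proportions of the grid and on the regularity of its levels, and the two theorems do not cover every case. We have not proved that $A\ne0$ in the balanced case, so the normal limit there may be degenerate. On fine random grids, the limit law is not determined here for $d\le6$, for $1<\beta\le5/3$, for non-normal errors, or for the exceptional null set of gradients.

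## A Appendix: Technical Details

### A.1 Level sets and localization

**Proof of Lemma 2.1.** Write $U_t=\{G_W\ge t\}$. For $t<t'\le\infty$, the set $U_{t'}\cup(U_t\setminus\mathcal D)$ is an upper set of $W$. Optimality of $U_t$ therefore gives $Y(C)\ge t\mu(C)$ for $C=(U_t\setminus U_{t'})\cap\mathcal D$. Summing over finer and finer partitions of $[t,\infty)$ proves (a).

For (b), let $t'<t$, $U'=\{G_{W'}\ge t'\}$ and $C=(U\cap\mathcal D)\setminus U'$. The set $C$ is the intersection of $U$ with a lower set, so $Y(C)\ge t\mu(C)$. Also $U'\cup C$ is an upper set of $W'$, so $Y(C)\le t'\mu(C)$. Hence $\mu(C)=0$. ∎

**Proof of Proposition 2.3.** We first show that, for $R\le\rho/(4\kappa)$, statement (i) at all radii in $[\kappa R,\rho/2]$ implies the inclusion in (ii). Let $y\le2R\mathbf 1$ and $G_W(y)>-|a|_1R$. If $\kappa R\le|y|\le\rho/2$, then
$$G_W(y)\le-(a_*-\eta)|y|+2|a|_1R\le-|a|_1R,$$
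a contradiction. If $|y|>\rho/2$, replace $y$ by its coordinatewise maximum with the least point of $Q_{\rho/2}$. This does not decrease $G_W$, and it leads to the previous case because the mesh is at most $\rho/4$. Thus $|y|<\kappa R$, and $a\cdot y\ge G_W(y)-\eta\kappa R\ge-2|a|_1R$. So $y\in\Delta_R$.

We prove (i) by downward induction over ranges of radii of ratio $\kappa$. Suppose that $x\in Q_R$ and $G_W(x)>t:=a\cdot x+\eta R$. Put
$$z=x+\frac{\eta R}{4|a|_1}\mathbf 1,\qquad\mathcal D=\{y\le z\},\qquad U=\{G_W\ge t\}.$$
If $\delta\le\eta/8$, monotonicity and $\omega(2R)\le\delta$ give $F\le t-\eta R/2$ on $W\cap\mathcal D$. Since $U\cap\mathcal D$ contains the box $[x,z]$, Lemma 2.1(a) gives
$$\xi(U\cap\mathcal D)\ge\tfrac12\eta R\,\mu([x,z])\ge c(\eta,a)\,R\,\mu(Q_R).$$
Note that $\mu(Q_{2R})\le3^d\mu(Q_R)$. For $R>\rho/(4\kappa)$ and small $\delta$, the display contradicts the bound on $\mathcal N(W)$. For smaller $R$, the first paragraph gives $U\cap\mathcal D\subset Q_{\kappa R}$, and the display contradicts $\omega(\kappa R)\le\delta$. The lower bound in (i) is symmetric.

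Finally, let $x\in Q_{R/2}$. By (i), $t=G_W(x)>-|a|_1R$. Lemma 2.1(b), with $\mathcal D=\{y\le2R\mathbf 1\}$ and $W'=\Delta_R$, gives $G_{\Delta_R}(x)\ge t$. The other inequality in (ii) is symmetric. ∎

### A.2 Proof of Proposition 2.5

In the random case, the law of $F-F(0)$ is equivalent to its law when all gaps between levels are independent exponentials, since only one gap per coordinate is size-biased. Fits commute with the addition of constants. We may therefore assume that $F(0)=0$ and that the data have stationary increments under $\mathbb X$.

Let $R_\eta\ge1$ be the least radius beyond which $\omega\le\delta(\eta,a)$. Doob's inequality gives $\mathbb E\mathcal N(Q_R)\le CR^{-1/2}\mu(Q_R)$, and the design term has exponentially small deviation probabilities. So $\mathbb P(R_\eta>R)=O(R^{-3/2})$, and $\omega(R)\to0$ almost surely.

Let $W_\rho$ be $Q_\rho$ or $x_0\pm\Delta_\rho$, with $x_0$ fixed. Proposition 2.3 applies to $W_\rho$ for large $\rho$. Hence, for each $x$ and all large $R$,
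$$G_{-\Delta_R}(x)\le\liminf_\rho G_{W_\rho}(x)\le\limsup_\rho G_{W_\rho}(x)\le G_{\Delta_R}(x). \tag{A.1}$$
Taking $W_\rho=\pm\Delta_\rho$ shows that $g^\pm=\lim_RG_{\pm\Delta_R}$ exist and that $g^-\le g^+$. Taking $W_\rho=x_0\pm\Delta_\rho$, and then exchanging the roles of $0$ and $x_0$, shows that these limits do not depend on the centre. Thus $g^\pm-F$ are stationary. They are integrable, since $|g^\pm(0)|\le\eta R_\eta$.

Put $\mathcal D=\{y\le2R\mathbf 1\}$ and
$$\Sigma_R=\mathcal D\cap\{a\cdot y\ge0\},\qquad T_R=Q_{\kappa R}\cap\{|a\cdot y|\le\eta\kappa R\}.$$
Let $R>R_\eta$ and let $\rho$ be large. By Proposition 2.3, the set $\{G_{\Delta_\rho}\ge0\}\cap\mathcal D$ lies in $Q_{\kappa R}$ and differs from $\Sigma_R$ only inside $T_R$. Lemma 2.1(a) and bounded convergence as $\rho\to\infty$ give
$$\int_{\Sigma_R}(g^+-F)\,d\mu\le\mathcal N(Q_{\kappa R})+\int_{T_R}|g^+-F|\,d\mu .$$
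Here $\mu(T_R)\le C\eta\mu(\Sigma_R)$ and $\mu(Q_{\kappa R})\le C\mu(\Sigma_R)$. Divide by $\mu(\Sigma_R)$ and take expectations. Spatial averages of $g^+-F$ are uniformly integrable, so the event $\{R\le R_\eta\}$ contributes $o(1)$ as $R\to\infty$. We obtain $\mathbb Eg^+(0)\le C\eta\,\mathbb E|g^+(0)|$ for every small $\eta$.

Thus $\mathbb Eg^+(0)\le0$, and symmetrically $\mathbb Eg^-(0)\ge0$. So $g^+=g^-=:\mathbb G$ almost surely at each point, and $\mathbb G(0)$ has mean zero in this stationary version. By (A.1), $G_{Q_R}$ has the same limit. Monotonicity and stationarity give $\mathbb E|\mathbb G(se_1)-\mathbb G(0)|=a_1|s|$.

Suppose that $\mathbb G(0)$ were a function of $F$ alone. By stationarity the same would hold for all of $\mathbb G$. Given $F$, choose $t$ with $\mu(\mathbb G=t)=0$ and $R$ so large that $C=\{\mathbb G\ge t\}\cap\mathcal D$ has positive measure. This set is bounded, by Proposition 2.3(ii). Passing to the limit in Lemma 2.1(a) gives $Y(C)\ge t\mu(C)$ almost surely. But given $F$, the variable $Y(C)$ is normal with positive variance. This contradiction completes the proof. ∎

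### A.3 Stationary fits and the surface tension

From now on take $\sigma=1$, as we may by dividing the responses by $\sigma$. A field is *periodic* if the relation defining stationarity holds for all $z$ in a sublattice of finite index. The bracket $\langle\cdot\rangle$ denotes expectation followed by the average over a period.

Averaging the shifted fields $w(x-z;\epsilon(\cdot+z))$ over a period produces a stationary field. Hence
$$\langle\epsilon w\rangle\le S(b)\quad\text{for every periodic square-integrable }w\text{ with }Dw\ge-b. \tag{A.2}$$

**Lemma A.1.** *Let $b\in(0,\infty)^d$, and let $\phi$ be a deterministic periodic function on $\mathbb Z^d$ with $|D_k\phi|\le b_k$. There are fields $w\in L^2$ and $J\in L^1$, with the periods of $\phi$, such that $v=b\cdot x+w$ and $J$ satisfy (2.2) for $Y=b\cdot x+\phi+\epsilon$. Moreover:*

*(i) For periodic $w'\in L^2$ with $Dw'$ bounded below, $\langle w'\operatorname{div}J\rangle=-\langle J\cdot Dw'\rangle$. The field $w$ minimizes $\langle\frac12(w'-\phi)^2-\epsilon w'\rangle$ over periodic $w'$ with $Dw'\ge-b$.*

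*(ii) $|\mathbb Ew|\le\sup|\phi|$ and $|\mathbb Ew(x+z)-\mathbb Ew(x)|\le\sup|\phi(\cdot+z)-\phi|$.*

*(iii) $\mathbb P\big(|w(x)-\mathbb Ew(x)|>(2d+1)t\big)\le2\exp\{-t^{d+2}/(2\prod_kb_k)\}$ for $t>0$.*

*Proof.* On a large torus compatible with $\phi$, let $w$ be the projection of $\phi+\epsilon$ onto $\{Dw\ge-b\}$, and let $J$ be the Kuhn–Tucker multiplier of least norm. The projection preserves sums and commutes with constants. It also preserves order, by the proof of Lemma 2.2. Together with the shift invariance of the errors, this gives (ii).

The projection is 1-Lipschitz in the Euclidean norm, so the average of $v$ over a set of $k$ points is a $k^{-1/2}$-Lipschitz function of the errors. By monotonicity, $v(x)$ is at most the average over $x+\prod_k[0,t/b_k]$. This box has at least $t^d/\prod_k b_k$ points, and its average has mean at most $\mathbb Ev(x)+2dt$. Gaussian concentration and the symmetric argument give (iii), once the torus is large enough. Also
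$$\langle J\cdot b\rangle=-\langle J\cdot Dw\rangle=\langle w(\phi+\epsilon-w)\rangle\le\tfrac14\langle(\phi+\epsilon)^2\rangle .$$
So $(\epsilon,w,J)$ has a subsequential limit in law as the torus grows. The limit is periodic in law and satisfies (2.2), (ii) and (iii), and its $J$ is integrable.

The identity in (i) is summation by parts when $w'$ is bounded. In general, truncate $w'$. The truncated increments keep their signs and increase in absolute value, so monotone and dominated convergence apply. This argument requires only that the fields be jointly periodic in law.

Take two copies $(w,J)$ and $(w',J')$ that are conditionally independent given $\epsilon$. The identity and (2.2) give
$$\langle(w-w')^2\rangle=-\langle J\cdot Dv'\rangle-\langle J'\cdot Dv\rangle\le0 .$$
Hence $w$ is a function of $\epsilon$, and we may replace $J$ by $\mathbb E[J\mid\epsilon]$. Finally, for a competitor $w'$,
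$$\langle(\phi+\epsilon-w)(w'-w)\rangle=-\langle J\cdot(Dw'+b)\rangle\le0,$$
which proves minimality. ∎

**Proof of Proposition 2.7.** Let $w^b$ be the field of Lemma A.1 for $\phi=0$, and put $\Pi_b=(\prod_kb_k)^{2/(d+2)}$. Then $\langle(w^b)^2\rangle\le C\Pi_b$. The field $w^b$ attains
$$\Psi(b)=\max_{Dw\ge-b}\langle\epsilon w-w^2/2\rangle .$$
Using $2w^{b/2}$ as a competitor gives $2\Psi(b/2)-\Psi(b)\le C\Pi_{b/2}$. Also
$$2^j\Psi(2^{-j}b)=\max_{Dw\ge-b}\langle\epsilon w-2^{-j-1}w^2\rangle\uparrow S(b).$$
Since $2d/(d+2)>1$, summing over $j$ shows that $S$ is finite and that
$$S(b)-C\Pi_b\le\langle\epsilon w^b\rangle\le S(b). \tag{A.3}$$
Concavity, homogeneity and monotonicity of $S$ follow from its definition. The field $\frac12(\min_kb_k)\operatorname{sign}\epsilon$ shows that $S>0$.

Keep $(b_2,\dots,b_d)$ in a compact set, and abbreviate $S(s)=S(s,b_2,\dots,b_d)$. Merge the sites on each line into blocks of $k$. The block sums divided by $\sqrt k$ are again standard normal. A monotone field for the merged lattice, made constant on blocks, is a monotone field for the original one. By (A.2),
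$$\sqrt k\,S(s/k)\ge S(s). \tag{A.4}$$

For a converse, let $s\le1/2$, $b=(s/2,b_2,\dots,b_d)$, $t=s^5$ and $w=w^{tb}/t$. By (A.3) and $(d-2)/(d+2)\ge1/5$, we have $\langle\epsilon w\rangle\ge S(s/2)-Cs$. Also $\|w\|_2\le Cs^{-5}$.

On each pair of sites put $w'=(w_0+w_1)/2$ and $\epsilon'=(\epsilon_0+\epsilon_1)/\sqrt2$. Then
$$\epsilon_0w_0+\epsilon_1w_1=\sqrt2\,\epsilon'w'+\tfrac12(\epsilon_1-\epsilon_0)(w_1-w_0).$$
The conditional expectation of $w'$ given the array $\epsilon'$ is a competitor for $S(s)$. The variable $w_1-w_0+s/2$ is nonnegative with mean $s/2$. So for every $T>0$,
$$\mathbb E(\epsilon_1-\epsilon_0)(w_1-w_0)\le Ts/2+Cs^{-5}\|(\epsilon_1-\epsilon_0-T)_+\|_2 .$$
Taking $T=C\sqrt{\log(1/s)}$ gives
$$\sqrt2\,S(s/2)\le S(s)+Cs\sqrt{\log(1/s)}. \tag{A.5}$$

By (A.4) and monotonicity, $S(s)/\sqrt s$ converges to its supremum as $s\to0$. Summing (A.5) dyadically shows that this supremum is finite and that the error is $O(\sqrt{s\log(1/s)})$. The assertions about $S_\infty$ follow. ∎

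### A.4 Proof of Proposition 2.8

Identify $\mathbb L$ with $\mathbb Z^d$, so that slope $p$ corresponds to $b=(p_k/n_k)_k$. Write $S_n(p)=S(b)$ and $h=r_n\log n=o(M)$. By Proposition 2.7, locally uniformly in $p$,
$$S_n(p)=L^2\tau(p)+o(h^2). \tag{A.6}$$
By Lemma A.1(iii), truncating a fit at distance $h$ from its mean changes it by $O(n^{-1})$ in $L^2$.

Since $n_k\Lambda\to\infty$, we can choose $\Lambda_k\sim\Lambda$ so that $n_k\Lambda_k$ is an integer that is eventually divisible by any given integer. In the next lemma, $y=(x_k/\Lambda_k)_k$ and $[g](y)=\{g(x)-a\cdot x\}/M$.

**Lemma A.2.** *Let $\phi$ and $\psi$ be smooth and $\mathbb Z^d$-periodic, with $\psi-\gamma^2\mathcal A\psi=\phi$. Let $v$ be the fit of Lemma A.1 for the signal $F=a\cdot x+M\phi(y)$. Then $[\mathbb Ev]-\psi\to0$ uniformly.*

*Proof.* *Step 1: a nonnegative energy.* Let $(a\cdot x+w^a,J)$ be the stationary fit for the signal $a\cdot x$, and put $\bar J_k=\mathbb EJ_k/n_k$. Call $g$ *admissible with slope $p$* if it is monotone and $w=g-p\cdot x$ is a periodic field with $\langle w^2\rangle=O(M^2)$. For such $g$, Lemma A.1(i) gives
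$$X(g):=\langle J\cdot Dg\rangle=\bar J\cdot p-\langle(\epsilon-w^a)w\rangle=\bar J\cdot p-\langle\epsilon w\rangle+o(M^2). \tag{A.7}$$
The density $J\cdot Dg$ is nonnegative.

For $q\in\mathbb R^d$ put $p_q=a+(Mq_k/\Lambda_k)_k$. Let $P_q$ be the stationary fit for the signal $p_q\cdot x$, truncated at distance $h$ from that signal. It is monotone, and $[P_q]=q\cdot y+o(1)$ uniformly and surely. Put $\mathcal Q(q)=\frac12\gamma^2q^\top Aq$. Combine (A.3), (A.6) and (A.7) with $X(a\cdot x+w^a)=0$ and the expansion of $\tau$. This gives
$$M^{-2}X(P_q)=\lambda_n\cdot q+\mathcal Q(q)+o(1),\qquad\lambda_{n,k}=\frac{\bar J_k-L^2\partial_k\tau(a)}{M\Lambda_k}.$$
The left side is nonnegative. Taking $q=\pm te_k$ with $t$ small shows that $\lambda_n\to0$. Using also (A.2), for every admissible $g$ with slope $p_q$,
$$M^{-2}X(P_q)\to\mathcal Q(q),\qquad M^{-2}X(g)\ge\mathcal Q(q)-o(1). \tag{A.8}$$
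Put $\mathcal E(g)=M^{-2}\{\frac12\langle(g-F)^2\rangle+X(g)\}$. By (A.7) and the minimality of $v$,
$$\mathcal E(v)\le\mathcal E(g)+o(1)\quad\text{for admissible }g\text{ with slope }a. \tag{A.9}$$

*Step 2: gluing.* Fix $\eta\in(0,1/20)$, a number $\delta$ with $1/\delta\in\mathbb N$, and a grid of centres $z\in y_0+\delta\mathbb Z^d$. Let $\chi$ be a $K$-Lipschitz function. Suppose that for each $z$ we have a $K$-Lipschitz affine function $\ell_z$ and a monotone field $g_z$ with
$$|\ell_z-\chi|\le\eta\delta,\qquad|[g_z]-\chi|\le\eta\delta\qquad\text{for }|y-z|\le\delta .$$
The tent
$$t_z(y)=\ell_z(y)+3\eta\delta+(2K+1)(\delta/2-|y-z|)$$
is the minimum of $2d$ affine functions. Replace each of them by the corresponding field $P_q$ plus a constant, and let $T_z$ be the minimum of these fields. Then $[T_z]=t_z+o(1)$. Define the monotone field
$$g=\max_z\min(g_z,T_z).$$

Let $C_z=\{|y-z|\le\delta/2\}$ and $C_z^+=\{|y-z|\le\delta/2+7\eta\delta\}$. On $C_z$ we have $t_z\ge\chi+2\eta\delta$, so the minimum is $g_z$ there. For $|y-z|\ge\delta/2+6\eta\delta$ we have $t_z\le\chi-2\eta\delta$, so such a $z$ does not attain the maximum. It follows that $|[g]-\chi|\le\eta\delta$ for large $n$.

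Consider an edge from $x$ to $x^+$. Choose $z$ attaining the maximum at $x^+$. For this $z$, choose the field that attains the minimum at $x$, among $g_z$ and the planes in $T_z$. The increment of $g$ is at most the increment of that field. Therefore
$$Dg\le\sum_z1_{C_z^+}Dg_z+\sum_z1_{C_z^+\setminus C_z}\sum_{P\text{ in }T_z}DP. \tag{A.10}$$
By stationarity and (A.8), $\mathbb E[J\cdot DP]\le CM^2$ at every site. So the second sum contributes at most $C\eta M^2$ to $X(g)$, where $C$ does not depend on $\eta$ or $\delta$.

*Step 3: upper bound.* Take $\chi=\psi$, let $\ell_z$ be its tangent at $z$, and let $g_z$ be $P_{\nabla\psi(z)}$ plus the matching constant. For small $\delta$, Step 2 applies and produces an admissible $g$ with slope $a$. Use (A.8), (A.9) and (A.10), and let $n\to\infty$, then $\delta\to0$, then $\eta\to0$. We obtain
$$\limsup_n\mathcal E(v)\le I(\psi),\qquad I(\chi):=\int_{[0,1]^d}\Big\{\tfrac12(\chi-\phi)^2+\mathcal Q(\nabla\chi)\Big\}. \tag{A.11}$$

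*Step 4: lower bound.* By Lemma A.1(ii), the functions $[\mathbb Ev]$ are uniformly bounded and uniformly Lipschitz. Along a subsequence they converge uniformly to a periodic Lipschitz function $\psi_*$.

Let $\tilde v$ be $v$ truncated at distance $h$ from $\mathbb Ev$. It is monotone, $[\tilde v]\to\psi_*$ uniformly and surely, and $X(\tilde v)=X(v)+o(M^2)$ by (A.7). Let $\nu_n$ be the measure on the unit torus that gives the site $y$ the mass $M^{-2}\mathbb E[J\cdot D\tilde v]$, divided by the number of sites in a period. Its total mass $M^{-2}X(\tilde v)$ is bounded, by (A.11). So we may assume that $\nu_n\to\nu$ weakly.

Let $y_0$ be a point of differentiability of $\psi_*$, with tangent $\ell$ and gradient $q$. For $z=y_0+\vartheta$ with $\vartheta\in\delta\mathbb Z^d$, let $x_\vartheta=(\Lambda_k\vartheta_k)_k$ and define
$$g_z(x;\epsilon)=\tilde v\big(x-x_\vartheta;\ \epsilon(\cdot+x_\vartheta)\big)+p_q\cdot x_\vartheta .$$
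For small $\delta$ and large $n$, Step 2 applies with $\chi=\ell_z=\ell$. The resulting $g$ is admissible with slope $p_q$, and its period is $\delta$ in the variable $y$. Since $J$ is stationary, $\mathbb E[J\cdot Dg_z]$ at $x$ equals $\mathbb E[J\cdot D\tilde v]$ at $x-x_\vartheta$. Thus (A.8) and (A.10) give
$$\mathcal Q(q)\le\delta^{-d}\limsup_n\nu_n(C_{y_0}^+)+C\eta\le\delta^{-d}\nu(C_{y_0}^+)+C\eta .$$
Let $\delta\to0$ and then $\eta\to0$. By the theorems of Rademacher and Lebesgue, the absolutely continuous part of $\nu$ has density at least $\mathcal Q(\nabla\psi_*)$ almost everywhere. Since also $\langle(v-F)^2\rangle\ge\langle(\mathbb Ev-F)^2\rangle$, we get $\liminf_n\mathcal E(v)\ge I(\psi_*)$.

Together with (A.11), this gives $I(\psi_*)\le I(\psi)$. As $\psi$ solves the Euler–Lagrange equation of $I$, we have $I(\psi_*)\ge I(\psi)+\frac12\|\psi_*-\psi\|_2^2$. Hence $\psi_*=\psi$. ∎

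We return to Proposition 2.8. By stationarity of the errors we may take $x_0=0$. Modify $\psi$ outside $\{|y|\le R+2\}$ so that it is smooth and has period $T=2R+6$ in each coordinate. Apply Lemma A.2 with $T\Lambda$ in place of $\Lambda$ and $\gamma/T$ in place of $\gamma$, to the signal whose profile is $\psi-\gamma^2\mathcal A\psi+\eta/2$. The rounding of the periods changes profiles by $o(1)$ on bounded sets.

The cube $\{|y|\le R+1\}$ contains at most $n$ sites. By Lemma A.1(iii) and a union bound, the resulting fit satisfies $\psi\le[v]\le\psi+\eta$ on this cube with probability at least $1-n^{-2}$. On this event, the two hypotheses of the proposition say that the data of $v$ dominate those of $g_n$ for $|y|\le R$, and that $v\ge g_n$ at the neighbouring sites. Lemma 2.2 gives $[g_n](0)\le[v](0)\le\psi(0)+\eta$. The reversed statement follows in the same way, with $-\eta/2$ in place of $\eta/2$. ∎
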